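# Matching Functions beyond Logit: Sharp Thresholds and Counterexamples

Claude

*Autonomous unpublished manuscript*

**Abstract.** A matching function gives the numbers of marriages in terms of the numbers of singles of all types. We ask which separable matching models with finitely many types and smooth, full-support taste shocks have one. An equilibrium in which no marriage rate exceeds one half is determined by its singles. Just above one half, the same singles and preferences can support arbitrarily many times more marriages. We then measure departures from independence of irrelevant alternatives by one number. For a family of taste distributions containing the nested logits, all markets with exponentially transferable utility have matching functions exactly when this number never exceeds one half. With transferable utility and i.i.d. shocks with bounded continuous density, all markets have matching functions only if the upper tail lies between two exponentials. The probit model can fail with two types of men and twelve types of women.

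## 1 Introduction

Much empirical work on marriage rests on a formula that expresses marriages in terms of singles. Choo and Siow (2006) derived such a formula from transferable utility (TU) and logit taste shocks. Galichon, Kominers and Weber (2019, GKW hereafter) extended it to imperfectly transferable utility. Both formulas inherit independence of irrelevant alternatives (IIA) from the logit.

Chen, Choo, Galichon and Weber (2021, CCGW hereafter) take the formula as the primitive. To escape IIA, they let each number of marriages depend on the singles of *all* types, and they develop estimation and counterfactuals in that generality. Their behavioral examples, however, are of logit type. Once the singles of all types are admitted, one might expect every separable model to fit, since there are as many numbers of singles as there are population sizes. We show that this is false and locate the boundary. The paper makes four contributions, all for static separable models with finitely many types and smooth, full-support shocks.

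Our first contribution is a sharp threshold on marriage rates. If at most half of each type marries in an equilibrium, then no other equilibrium, for any population, has the same singles. Above one half, not even an approximate version survives. In a TU market with three types on each side, an equilibrium with rates arbitrarily close to one half can share its singles with one that has arbitrarily many times more marriages.

Our second contribution is a sharp threshold on substitution patterns. We define the *IIA defect* of a taste distribution. A market with strictly decreasing utility frontiers has a matching function if no defect exceeds one half. Conversely, every distribution with a larger defect, paired with nested logit tastes on the other side, gives a market with no matching function. That market belongs to the exponentially transferable utility (ETU) family that CCGW estimate.

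Our third contribution concerns i.i.d. shocks with a bounded continuous density. If the Gumbel shocks of Choo and Siow are replaced by normal ones, the matching function can cease to exist in a $2\times12$ market. It also fails in some TU market whenever the upper tail is not bounded between two exponentials. On the other hand, it exists in all markets for an explicit neighborhood of the Gumbel distribution.

Our last contribution concerns the substitutes assumption in CCGW's existence and uniqueness theorem. Suppose that all pairs can marry and that shocks are symmetric across partner types. Then the assumption can hold for all ETU payoff parameters only if one whole side of the market satisfies IIA.

The paper is closest to CCGW, Mourifié (2019) and Mourifié and Siow (2021), who start from a matching function and show that populations determine singles. For separable models, Decker et al. (2013), Galichon and Salanié (2022) and GKW show that populations determine the equilibrium. Chiappori, Nguyen and Salanié (2026) survey the TU case, and Gualdani and Sinha (2023) study how much rests on the logit assumption. Our question is the reverse one, whether singles determine populations. We know of no earlier counterexample or criterion for it.

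Several tools are borrowed. The inversion of choice probabilities goes back to Hotz and Miller (1993). Detecting multiplicity by a negative index follows Dierker (1972) and Kehoe (1985). Column dominance and negative principal minors play the roles that they have in nonlinear circuit theory (Sandberg and Willson, 1969). The ordering of choice probabilities in our first counterexample is that of Pakes and Porter (2024). The concentration of light-tailed maxima is due to Gnedenko (1943).

**Organization of the paper.** Section 2 sets up the model. Section 3 gives the two thresholds, section 4 treats i.i.d. shocks, and section 5 examines the substitutes assumption. Section 6 concludes. The proofs are in the Appendix.

## 2 Separable Models and Matching Functions

### 2.1 Definition

Men have types $x\in\mathcal X$ and women have types $y\in\mathcal Y$, both sets being finite. The pairs of types that can marry are called *links* and form a set $E$. Every type has at least one link. The market is *complete* if $E=\mathcal X\times\mathcal Y$.

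A type with $d$ links has options $0,1,\dots,d$, where $0$ is singlehood. Option $k$ gives utility $U_k+\varepsilon_k$, with $U_0=0$. We call the distribution of $(\varepsilon_0,\dots,\varepsilon_d)$ the *law* of the type, and write $p_k(U)$ for the probability that $k$ is best. The following assumption is maintained throughout.

**Assumption 1.** Every law has a positive density. Its choice probabilities are continuously differentiable, and $w_{kl}=-\partial p_k/\partial U_l>0$ for all $k\neq l$ in $\{0,\dots,d\}$.

As $p$ is the gradient of $\mathbb E[\max_k(U_k+\varepsilon_k)-\max_k\varepsilon_k]$, we have $w_{kl}=w_{lk}$.

Each link $e$ has a proper bargaining set in the sense of GKW, whose frontier is $D_e(u,v)=0$. Our proofs use only that $D_e$ is nondecreasing and that $D_e(u+t,v+t)=D_e(u,v)+t$. The frontier is *strict* if $D_e$ is strictly increasing in each argument.

A *market* consists of the links, the laws and the frontiers. An *equilibrium* for positive populations $(n,m)$ consists of marriages $\mu$ and utilities $U,V\in\mathbb R^E$ such that
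$$
D_{xy}(U_{xy},V_{xy})=0,\qquad \mu_{xy}=n_x\,p^x_y(U_x)=m_y\,p^y_x(V_y)\qquad(xy\in E).
$$
Its singles are $a_x=n_xp^x_0(U_x)$ and $b_y=m_yp_0^y(V_y)$. The *marriage rate* of a type is $1-p_0$.

**Definition 1.** A market *has a matching function* if there is a map $M$ such that $\mu=M(a,b)$ in every equilibrium, for all populations.

This is the notion in CCGW's definition 1. The map $M$ may depend on the laws and frontiers in any way, but not on the populations.

Every positive $(a,b)$ occurs in some equilibrium (lemma 2), so $M$ is defined on the whole positive orthant. The equilibria for $(n,m)$ then correspond to the positive solutions of
$$
n_x=a_x+\sum_y M_{xy}(a,b),\qquad m_y=b_y+\sum_x M_{xy}(a,b).\tag{1}
$$
GKW prove that, with proper bargaining sets and positive densities, each population has exactly one equilibrium. Hence (1) has a unique positive solution whenever $M$ exists.

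We work with the *odds* $z_k=p_k/p_0$, $k\geq1$, and write $|z|=\sum_kz_k$. A law satisfies *IIA* if each $z_k$ depends only on $U_k$.

### 2.2 Examples

**a) Frontiers.** Under TU, $D(u,v)=(u+v-\Phi)/2$. Under ETU with parameter $\kappa\in(0,\infty)$,
$$
D(u,v)=\kappa\log\frac{e^{(u-\alpha)/\kappa}+e^{(v-\gamma)/\kappa}}{2}.
$$
Both frontiers are strict. By the choice of $(\alpha,\gamma)$, an ETU frontier can pass through any point with any negative slope. Non-transferable utility, $D=\max(u-\alpha,v-\gamma)$, is not strict.

**b) Logit and mixed logit.** Independent standard Gumbel shocks give $z_k=e^{U_k}$. By a *mixed logit* we mean a finite mixture of such laws, each with its own intercepts and scale.

**c) Nested logit.** We use this term for the laws with one nest for marriage and one for singlehood. For scales $0<\tau\le\sigma$,
$$
z_k=e^{U_k/\tau}\Big(\sum_{l\ge1}e^{U_l/\tau}\Big)^{\tau/\sigma-1},
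\qquad
U_k=\tau\log\frac{z_k}{|z|}+\sigma\log|z|.\tag{2}
$$

## 3 Two Sharp Thresholds

### 3.1 Marriage rates

**Theorem 1.**

*(i) In any market, suppose that an equilibrium has all marriage rates at most $1/2$. Then no other equilibrium, for any populations, has the same singles.*

*(ii) For every $r>1/2$ and $L>0$, there is a complete $3\times3$ TU market with mixed logit laws that has two equilibria with the same singles. In the first, all marriage rates are below $r$. The second has more than $L$ times as many marriages.*

*Proof.* See Appendix A.2.

Part (i) restricts only one of the equilibria being compared, so its hypothesis can be checked in the data. In CCGW's annual data, the marriage rates by sex and education lie between 7% and 13%, although the theorem needs the bound for each age as well.

The example in part (ii) has $a=b=(1-\epsilon,1-\epsilon,3)$ and the two tables
$$
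\mu=\begin{pmatrix}\epsilon&\epsilon&1\\ \epsilon&\epsilon&1\\ 1&1&1\end{pmatrix},
\qquad
\mu'=\begin{pmatrix}C&C&2\\ C&C&2\\ 2&2&1\end{pmatrix},\tag{3}
$$
with $\epsilon$ small and $C$ large.

### 3.2 Substitution patterns

When option $l$ improves, it draws $w_{kl}/w_{0l}$ people from option $k$ for each person that it draws from singlehood. Under IIA this ratio is $p_k/p_0$. We add up the shortfalls.

**Definition 2.** The *IIA defect* of a law $P$ is $\Delta(P)=\sup_{U,\,l\ge1}\delta_l(U)$, where
$$
\delta_l(U)=\sum_{k\ne0,l}\Big(p_k-p_0\frac{w_{kl}}{w_{0l}}\Big)^+ .
$$

The $k$th term is positive only when $z_k$ increases with $U_l$, so nested logit laws have defect zero. Also, $\delta_l<1/2$ whenever each ratio $w_{kl}/w_{0l}$ is at least half of its IIA value.

**Theorem 2.**

*(i) A market with strict frontiers has a matching function if all its laws have $\Delta\le1/2$. If $\delta_l(U)<1/2$ for all its laws and all $U$ and $l$, the frontiers need not be strict.*

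*(ii) Let $P$ be a law for $d$ links with $\Delta(P)>1/2$, and let $\kappa\in(0,\infty)$. There is an ETU market with parameter $\kappa$ that has no matching function, in which all men have law $P$ and all women have nested logit laws. It has $2d$ types on each side and $d$ links per type.*

*(iii) A market in which all women have the logit law has a matching function, whatever the men's laws and the frontiers.*

*Proof.* See Appendix A.3.

Thus $\{P:\Delta(P)\le1/2\}$ is the largest family that contains the nested logit laws and gives every ETU market a matching function. By part (iii), the nested logit in this statement cannot be replaced by the logit.

## 4 Independent and Identically Distributed Shocks

Let $F$ be a distribution function with a positive, bounded and continuous density $f$. An *$F$-market* is a complete market in which all shocks, including those for singlehood, are independent draws from $F$.

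**Theorem 3.**

*(i) If $F$ is standard normal, some TU $F$-market with two types of men and twelve types of women has no matching function.*

*(ii) If every TU $F$-market has a matching function, then there are constants $0<c\le C<\infty$ such that*
$$
e^{-Ct}\le 1-F(t)\le e^{-ct}\qquad\text{for all large }t.
$$

*(iii) If $e^tf(t)/F(t)$ takes its values in an interval $[\theta,\sqrt2\,\theta]$ with $\theta>0$, then every $F$-market has a matching function, whatever its frontiers.*

*Proof.* See Appendix A.4.

Part (ii) excludes the normal, Student and Cauchy distributions alike. The function in part (iii) is constant for the Gumbel distribution, so part (ii) cannot be strengthened to a characterization of the logit. The counterexamples use extreme parameters, with some marriage rates close to one. By theorem 1, rates above one half cannot be avoided.

## 5 The Substitutes Assumption

CCGW's theorem 1 relies on their assumption 1(iii). This requires, among other things, that
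$$
M_{xy}\text{ is nonincreasing in }a_{x'}\text{ for }x'\ne x\text{ and in }b_{y'}\text{ for }y'\neq y.\tag{4}
$$

**Theorem 4.** *Let $E=\mathcal X\times\mathcal Y$, with at least two types on each side. Fix $\kappa\in(0,\infty)$ and laws that are invariant under permutations of the partner types. Suppose that, for all $(\alpha_{xy},\gamma_{xy})$, the ETU market has a matching function satisfying (4). Then all men or all women satisfy IIA.*

*Proof.* See Appendix A.5.

For example, take nested logit laws with $\tau<\sigma$ on both sides. Then (4) fails for some payoffs. Yet by theorem 2 the matching function always exists, and (1) always has a unique positive solution.

## 6 Conclusion

Admitting the singles of all types takes matching functions beyond IIA, but not to all separable models. The limit is one half, both for marriage rates and, in the sense of theorem 2, for the IIA defect. Two questions are not settled here. For TU markets alone, we show that the bound on the defect is sufficient, but not that it is necessary. For i.i.d. shocks, theorem 3 leaves open some distributions with exponential tails, such as the logistic.

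## A Proofs

### A.1 Preliminary results

In this subsection, several links may join the same two types. We write $p_I=\sum_{k\in I}p_k$ and use two facts.

**(S)** Let $v\ne0$ be a change in utilities, with $v_0=0$. Let $I$ be a nonempty proper set of options with $v_k\ge v_l$ for all $k\in I$ and $l\notin I$. Then $p_I(U+v)>p_I(U)$. Indeed, the derivative of $p_I$ along $v$ is $\sum_{k\in I,\,l\notin I}w_{kl}(v_k-v_l)>0$.

**(B)** Along any sequence of utilities, $p_k\to0$ if and only if $\max_{l\ge0}U_l-U_k\to\infty$. This holds because the law is tight and has a positive density.

Let $K=\partial z/\partial U$, $S=(\partial p_k/\partial U_l)_{k,l\ge1}$ and $w_0=(w_{0l})_{l\ge1}$. Then $\mathbf 1^\top S=w_0^\top$, and differentiation gives
$$
p_0K=S+zw_0^\top=(\mathrm{Id}+z\mathbf 1^\top)S,\qquad p_0^2\sum_kK_{kl}=w_{0l}.\tag{5}
$$

**Lemma 1.** *All principal minors of $K$ are positive, and $z$ is a diffeomorphism from $\mathbb R^d$ onto the positive orthant.*

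*Proof.* Each principal submatrix $S_{II}$ has nonpositive off-diagonal entries and positive column sums. It therefore has a positive determinant and a nonnegative inverse. Hence
$$
\det(p_0K_{II})=(1+w_{0I}^\top S_{II}^{-1}z_I)\det S_{II}>0.
$$
By (B), $z$ is proper. A proper local diffeomorphism from $\mathbb R^d$ to the orthant is a diffeomorphism. ∎

Let $\mathcal U$ be the inverse of $z$. The equilibria with singles $(a,b)$, over all populations, correspond to the zeros in $\mathbb R^E_{>0}$ of
$$
\Psi_e(\mu)=D_e\big(\mathcal U^x_e(\mu_x/a_x),\ \mathcal U^y_e(\mu_y/b_y)\big),
$$
where $e$ joins $x$ and $y$. We say that a market *has a negative index* if, for some $(a,b)$, the map $\Psi$ has Brouwer degree $-1$ on an open set with compact closure in the orthant.

**Lemma 2.** *For every positive $(a,b)$, the zero set of $\Psi$ is compact and has total degree $1$. In particular it is nonempty, and a market with a negative index has no matching function.*

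*Proof.* Mix every law with the logit, with weight $t\in[0,1]$ on the logit. Assumption 1 is preserved, and (B) holds uniformly in $t$. By the implicit function theorem, the resulting maps $\Psi^t$ form a homotopy.

Consider a sequence of zeros of these maps. Suppose that, along a subsequence, the largest coordinate is $\mu_e\to\infty$. At both ends of $e$, we have $p_0\to0$ while $p_e$ stays away from zero. By (B), $U_e,V_e\to+\infty$, contradicting $D_e=0$. So $\mu$ is bounded, every $p_0$ stays away from zero, and all utilities are bounded above. If $\mu_e\to0$ along a subsequence, (B) now gives $U_e,V_e\to-\infty$, which is again impossible.

The zeros thus stay in a compact set. At $t=1$ we have $\Psi^1_e=\log\mu_e+D_e(-\log a_x,-\log b_y)$, which has degree $1$. Finally, an open set of degree $-1$ contains a zero, and by additivity there is another outside it. ∎

Let $\mathbf K^m=\bigoplus_xa_xK^x$ and $\mathbf K^w=\bigoplus_yb_yK^y$, both indexed by $E$. Any positive $(\mu,a,b)$ is an equilibrium of the TU market with $\Phi=U+V$. There the Jacobian of $\Psi$ is $\frac12[(\mathbf K^m)^{-1}+(\mathbf K^w)^{-1}]$. So this market has a negative index if
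$$
\det(\mathbf K^m+\mathbf K^w)<0.\tag{6}
$$

The next lemma treats women who are nearly indifferent among partners. Fix the men's laws, utilities $U$ and singles $a$. Put $\mu^*_x=a_xz^x(U_x)$ and $b_y=|\mu^*_y|$. Fix TU or ETU frontiers through the points $(U_e,0)$, and let $\beta_e=\partial_2D_e/\partial_1D_e$ at these points. Let $B$ be the incidence matrix of women and links, and put $T=B\,\mathbf K^m\operatorname{diag}(\beta)B^\top$.

**Lemma 3.** *Let $g_y$ be $C^1$ functions with $g_y(1)=0<g_y'(1)$, and let $\Lambda=\operatorname{diag}(b_y/g_y'(1))$. Take a sequence of women's laws with $\mathcal U^y_e(z)\to g_y(|z|)$ locally uniformly, for every woman $y$ and each of her links $e$. If $\det(\Lambda+T)<0$, the market eventually has a negative index.*

*Proof.* The maps $\Psi$ converge locally uniformly to a $C^1$ map that vanishes at $\mu^*$. Its Jacobian there is
$$
\operatorname{diag}(\partial_1D)\big[(\mathbf K^m)^{-1}+\operatorname{diag}(\beta)B^\top\Lambda^{-1}B\big].
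$$
The bracket has determinant $\det(\Lambda+T)/(\det\Lambda\det\mathbf K^m)<0$. So the limit has degree $-1$ on a small ball, and so do all uniformly close maps. ∎

### A.2 Proof of theorem 1

*Part (i).* Take two equilibria with the same singles, marking the second by primes. Along a frontier, the two utilities cannot both strictly rise or both strictly fall. So there are signs $s_e\in\{\pm1\}$ with
$$
s_e(U_e'-U_e)\ge0\ge s_e(V'_e-V_e).
$$
Give each man the signs $s_e$ of his links and each woman the signs $-s_e$ of hers. Each type then has a sign vector $s$ and a utility change $v$ with $s_kv_k\ge0$. It suffices to show, for every type, that
$$
v\ne0\quad\Longrightarrow\quad s^\top(z'-z)>0.\tag{7}
$$
Indeed, weight the quantities $s^\top(z'-z)$ by the numbers of singles and sum over all types. Each term $s_e(\mu'_e-\mu_e)$ appears twice with opposite signs, so the sum is zero. Thus (7) forces every $v$ to vanish.

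To prove (7), let $I=\{k:s_k=1\}$ and $J=\{k:s_k=-1\}$. Put $A=\frac12-p_I$ and $B=\frac12-p_J$. Then $A+B=p_0$ and $s^\top z=(B-A)/(A+B)$. Therefore
$$
s^\top(z'-z)=\frac{2}{p_0p_0'}\big[A(B'-B)+B(A-A')\big].
$$
Since $p_I+p_J\le1/2$, we have $A,B\ge0$. By (S), $A'\le A$, strictly if $I\neq\emptyset$, and $B'\ge B$, strictly if $J\ne\emptyset$. If $I\ne\emptyset$, then $B>0$ and the second term is positive. Otherwise $A=1/2$ and $J\ne\emptyset$, so the first term is positive.

*Part (ii).* Let $v_0=0,v_1,\dots,v_d$ be distinct, and list the options by increasing $v_k$. Let $p$ and $p'$ be positive probability vectors. Suppose that every proper partial sum of $p'$, in this order, is strictly smaller than that of $p$. We claim that some mixed logit has $p(0)=p$ and $p(v)=p'$.

The pairs $(p(0),p(v))$ attained by mixed logits form a convex set $\mathcal A$. Its closure contains the pair of unit vectors $(e_k,e_l)$ whenever $v_k\le v_l$. To see this, give $k$ the intercept $0$, give $l$ the intercept $-(v_l-v_k)/2$, give the other options very low intercepts, and let the scale tend to zero. By the quantile coupling, the convex hull of these pairs contains every pair that satisfies the partial sum inequalities weakly. So $(p,p')$ is interior to the closure of $\mathcal A$, relative to the product of the two simplices. By convexity it belongs to $\mathcal A$.

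Now take the tables (3), with $\Phi=0$, $U=V=0$ and
$$
U'=-V'=\begin{pmatrix}1&-1&-2\\-1&1&-3\\2&3&1\end{pmatrix}.
$$
For each type, we list the masses of the four options by increasing utility change.

| Type | First table | Second table |
|---|---|---|
| Men and women 1, 2 | $(1,\epsilon,1-\epsilon,\epsilon)$ | $(2,C,1-\epsilon,C)$ |
| Man 3 | $(3,1,1,1)$ | $(3,1,2,2)$ |
| Woman 3 | $(1,3,1,1)$ | $(1,3,2,2)$ |

After normalization, the last two rows satisfy the strict inequalities. In the first row, the partial sums of $p$ are $(1,1+\epsilon,2)/(2+\epsilon)$, while those of $p'$ tend to $(0,\frac12,\frac12)$ as $C\to\infty$. So for $0<\epsilon<1$ and all large $C$, the claim provides six laws under which both tables are equilibria.

The marriage rates in the first table are $(1+2\epsilon)/(2+\epsilon)$ and $1/2$. Take $\epsilon$ small and then $C$ large. ∎

### A.3 Proof of theorem 2

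For $k\ne l$, (5) gives $p_0^2K_{kl}=p_kw_{0l}-p_0w_{kl}$. Using the column sums in (5), we obtain
$$
K_{ll}-\sum_{k\ne l}|K_{kl}|=\sum_kK_{kl}-2\sum_{k\ne l}K_{kl}^+=\frac{w_{0l}}{p_0^2}\,(1-2\delta_l).\tag{8}
$$

*Part (i).* We verify (7) by showing that $s^\top Kv>0$ along the segment from $U$ to $U+v$. We have
$$
s^\top Kv=\sum_{l:\,v_l\ne0}|v_l|\;s_l(s^\top K)_l ,
$$
and each factor $s_l(s^\top K)_l$ is at least the quantity (8). This settles the case $\delta_l<1/2$.

If the frontiers are strict, we may instead take $s_e=\operatorname{sgn}(U'_e-U_e)=-\operatorname{sgn}(V'_e-V_e)$, allowing the value zero. Then $s$ and $v$ have the same support $I$. When $\Delta\le1/2$, all the factors above are nonnegative. They cannot all vanish, because $K_{II}$ is invertible.

*Part (ii).* Choose $U$ and $l$ with $\delta_l(U)>1/2$. Put $s_l=1$, and choose $s_k\in\{\pm1\}$ with $s_kK_{kl}=-|K_{kl}|$ for $k\neq l$. Put $\beta_l=1$, take the other $\beta_k>0$ small, and let $v_k=s_k\beta_k$. By (8), $c=s^\top Kv$ is negative.

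Let $\mathcal X=\mathcal Y=(\mathbb Z/d\mathbb Z)\times\{\pm1\}$. The $k$th link of man $(i,\epsilon)$ goes to woman $(i+k,\epsilon s_k)$. It has the ETU frontier through $(U_k,0)$ with $\partial_2D/\partial_1D=\beta_k$. Every man has law $P$, utilities $U$ and $a_x=1$.

Define $\xi\in\mathbb R^{\mathcal Y}$ by $\xi_{(j,\epsilon)}=\epsilon$. For each $k$, woman $(j,\epsilon)$ is the $k$th partner of exactly one man, whose sign is $\epsilon s_k$. On his links, $\operatorname{diag}(\beta)B^\top\xi$ equals $\epsilon s_kv$. Hence
$$
(T\xi)_{(j,\epsilon)}=\epsilon\sum_ks_k(Kv)_k=c\,\epsilon,
$$
and $T$ has the negative eigenvalue $c$.

For diagonal $\Lambda$, we have $\det(\Lambda+T)=\sum_I\det T_{II}\prod_{y\notin I}\Lambda_y$, where the empty minor is $1$. This vanishes at $\Lambda=|c|\,\mathrm{Id}$, so some $\det T_{II}$ is negative. Taking $\Lambda_y>0$ small on $I$ and large elsewhere gives $\det(\Lambda+T)<0$.

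Give woman $y$ the nested logit law with $\sigma_y=b_y/\Lambda_y$, and let $\tau\to0$. By (2), lemma 3 applies with $g_y=\sigma_y\log$. Lemma 2 concludes.

*Part (iii).* Suppose that two equilibria with the same singles differ in the utilities of some man. Order them so that his $p_0'\le p_0$. By (S), the set $I=\{k:U_k'>U_k\}$ is nonempty and $p_I'>p_I$. So on some link $e\in I$, both $U_e$ and $\mu_e$ strictly rise. Then $V_e=\log(\mu_e/b_y)$ strictly rises too, which is impossible on a frontier. ∎

### A.4 Proof of theorem 3

Write $\bar F=1-F$ and $H=-\log\bar F$. Independent shocks with distribution functions $F_k$ and positive, bounded, continuous densities $f_k$ satisfy assumption 1, with
$$
w_{kl}=\int f_k(t-U_k)f_l(t-U_l)\prod_{j\ne k,l}F_j(t-U_j)\,dt.\tag{9}
$$

We first reduce the constructions to small markets. Partition the types on each side into groups. Partition a set of links into classes, each forming a biregular graph between one group of men and one group of women. The *quotient market* has one type per group and one link per class. Its shocks are independent. Singlehood has distribution $F$, and a class in which each member of the group has $j$ partners has distribution $F^j$. Under TU, shifting a link's shock by a constant amounts to changing $\Phi$, so we may recenter these shocks freely.

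**Lemma 4.** *If a TU quotient market has a negative index, then some TU $F$-market on the original types has no matching function.*

*Proof.* The missing pairs between two groups, if there are any, form a biregular class. Add these classes to the quotient as new links, with masses $\nu_e\in(0,\eta]$. Let $O$ be a set on which the old map $\Psi$ has degree $-1$.

Deleting the new options changes the other choice probabilities by at most a constant times $\eta$. So, as $\eta\to0$, the old coordinates of the enlarged map tend to $\Psi$ uniformly on $\bar O$. Fix $\eta$ so that the error is below $\min_{\partial O}\|\Psi\|$.

On this region every $p_0$ stays away from zero. By (B), for a new link $e$, the sum $U_e+V_e$ is bounded below where $\nu_e=\eta$ and tends uniformly to $-\infty$ as $\nu_e\to0$. Choose $\Phi_e$ very negative and then $\eta'$ small. The new coordinate $e$ is then positive where $\nu_e=\eta$ and negative where $\nu_e=\eta'$.

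Let $\bar\nu$ be the center of the box $\prod_e(\eta',\eta)$. On the product of $O$ and this box, the linear homotopy to $(\Psi(\mu),\nu-\bar\nu)$ has no boundary zero. So the enlarged quotient has a negative index, and by lemma 2 it has two equilibria with the same singles.

Spread singles evenly within groups and marriages evenly within classes, keeping utilities and surpluses constant on classes. Since the best of $j$ draws has distribution $F^j$, this gives two equilibria of a complete $F$-market with the same singles. ∎

#### Part (i). Normal shocks

Each of the two men is a group. The women form a group $\mathsf A$ of one type and a group $\mathsf B$ of eleven types.

*Step 1. Large utilities.* Let $\Pi_k$ be the projection onto the cone $\mathcal C_k=\{\xi\in\mathbb R^{d+1}:\xi_k=\max_l\xi_l\}$. It replaces coordinate $k$ and the highest other coordinates by their mean, pooling just enough of them to make $k$ maximal. As $t\to\infty$,
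$$
t^{-2}\log p_k(tU)\to-\tfrac12\|U-\Pi_kU\|^2
$$
locally uniformly. The upper bound follows from a supporting half-space. The lower bound holds because $\mathcal C_k$ contains a unit ball within a fixed distance of $t\Pi_kU$.

Hence $t^{-2}\log z_k(tU)$ tends locally uniformly to a $C^1$ function $J_k$, with $\partial J_k/\partial U_l=(\Pi_kU-\Pi_0U)_l$. In the quotient the limits are the same, and derivatives are summed over the partners in a group.

*Step 2. The example.* Let $\epsilon=1/10$, $s=\sqrt{3+3\epsilon^2}<7/4$ and $g>0$. Men's links are ordered $(\mathsf A,\mathsf B)$ and women's links $(1,2)$. Computing the projections gives the following values.

| Type | Utilities | Second $J$ minus first | Rows of the Jacobian of $J$ |
|---|---|---|---|
| Man 1 | $(0,-3)$ | $-3$ | $(0,0)$, $(-1,2)$ |
| Man 2 | $(13,13)$ | $0$ | $(1,11)$, $(1,11)$ |
| Woman $\mathsf A$ | $(-3\epsilon,0)$ | $3\epsilon^2$ | $(2\epsilon,-\epsilon)$, $(0,0)$ |
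| Women $\mathsf B$ | $(3g+2s,\,3g+4s)$ | $s^2$ | $(g+s,g+s)$, $(g,g+2s)$ |

Order the links $(1\mathsf A,1\mathsf B,2\mathsf A,2\mathsf B)$. The vector $(-3\epsilon^2,-s^2,0,0)$ has exactly the differences in the third column. So there are constants $c_x,c_y$ with $c_x+J^x_e=c_y+J_e^y$ on every link.

Let $u^*$ be the men's utilities, and let $\phi$ be the sum of the two utilities on each link. Put $a_x=e^{t^2c_x}$, $b_y=e^{t^2c_y}$ and
$$
\Gamma^t_e(u,\phi)=t^{-2}\log\frac{a_x\,z_e^x(tu_x)}{b_y\,z^y_e(t(\phi-u)_y)}.
$$
The limit of $\Gamma^t(\cdot,\phi)$ vanishes at $u^*$, where its Jacobian determinant is
$$
\det\begin{pmatrix}2\epsilon&0&-\epsilon&0\\-1&2+g+s&0&g+s\\0&0&1&11\\0&g&1&11+g+2s\end{pmatrix}
=\epsilon\big[(4s-7)g+4s(s+2)\big].
$$
Fix $g$ large enough to make this negative.

*Step 3. Conclusion.* For large $t$, the map $\Gamma^t(\cdot,\phi)$ has degree $-1$ on a small ball around $u^*$. The map $\Gamma^t$ is smooth, and its derivative in $\phi$ is invertible by lemma 1. By the transversality theorem, a small change of $\phi$ makes all zeros regular, and one of them then has a negative determinant.

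At a zero, the Jacobian in $u$ is $t^{-1}\operatorname{diag}(\mu)^{-1}(\mathbf K^m+\mathbf K^w)$. So (6) holds, and lemma 4 applies.

#### Part (ii). Light tails

Shift $F$ so that its median is $0$, and put $\xi=(1,-1)^\top$. Suppose that the lower bound fails for every $C$. Then $H$ has unbounded increments over intervals of any fixed length. Choose $t_j\to\infty$ with $H(t_j+1/j)-H(t_j)\to\infty$, and put
$$
N_j=\big\lceil\exp\tfrac12\big(H(t_j)+H(t_j+1/j)\big)\big\rceil .
$$
Then $N_j\bar F(t_j)\to\infty$ and $N_j\bar F(t_j+1/j)\to0$. So for each fixed integer $Q\ge1$, the maximum of $QN_j$ draws, minus $t_j$, tends to $0$ in probability.

*Step 1. The men.* A man has a link $o$ with one draw and a link $c$ with $Q=N_j$ draws, recentered by $t_j$. Fix $L$ with $F(-L)=1/8$. Consider the utilities $(U_o,U_c)=(\lambda+L,\lambda)+s\xi$ for $s\in[0,1]$.

As $j\to\infty$, the choice probabilities converge, uniformly in $s$, to those with $\varepsilon_c=0$. In that limit, $p_c\le1/8$ and $p_0\le\bar F(\lambda-1)$. Moreover,
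$$
p_0|_{s=0}\le\bar F(\lambda),\qquad p_0|_{s=1}\ge F(-L-2)\,\bar F(\lambda-1).
$$
Choose $\lambda$ large with $\bar F(\lambda)/\bar F(\lambda-1)$ small, and then choose $j$ large. We obtain $p_o-p_c\ge1/2$ for all $s$, and
$$
2\,p_0|_{s=0}<e^{-8f(0)}\,p_0|_{s=1}.
$$
The function $\zeta(s)=z_o-z_c$ lies between $1/(2p_0)$ and $1/p_0$. Hence $\zeta(1)<e^{-8f(0)}\zeta(0)$ and $|z|\le2\zeta$. The mean value theorem, applied to $\log\zeta$, gives a point where
$$
\xi^\top K\xi=\zeta'(s)<-4f(0)\,|z|.\tag{10}
$$

*Step 2. The market.* With $Q$ now fixed, take two groups of $Q$ types of women and two groups of $QN_i$ types of men. For $k=1,2$, a class $o$ joins the men and the women of group $k$, with one partner per man and $N_i$ per woman. A class $c$ joins all men of group $k$ to all women of the other group.

In the quotient, a woman's two links carry the maxima of $N_i$ and $QN_i$ draws. After recentering, both shocks tend to $0$ in probability as $i\to\infty$. For $z$ in a compact subset of the orthant, all her choice probabilities stay away from zero. Therefore $V_o-V_c\to0$ and $p_0-\bar F(V_o)\to0$, uniformly. So both utilities tend locally uniformly to $g(|z|)$, where $g(r)=F^{-1}(r/(1+r))$.

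Give both men of the quotient the utilities of (10) and $a_x=1$. In lemma 3, $\Lambda=4f(0)|z|\,\mathrm{Id}$. The matrix $T$ has eigenvectors $\mathbf 1$ and $\xi$, with eigenvalues $\mathbf 1^\top K\mathbf 1>0$ and $\xi^\top K\xi$. By (10), $\det(\Lambda+T)<0$. Lemmas 3 and 4 apply.

#### Part (ii). Heavy tails

Suppose now that the upper bound fails for every $c$. Then there are $t_j\to\infty$ with $H(t_j+j)-H(t_j-j)<1/j$, since otherwise $H$ would grow at least linearly. For large $j$, choose an odd $\ell=\ell_j$ with $2^\ell\bar F(t_j)\in[1,4]$. Along a subsequence,
$$
F(t_j+s)^{2^\ell}\to\alpha\in[e^{-4},e^{-1}]\qquad\text{locally uniformly in }s.\tag{11}
$$

Take two complete binary trees of depth $\ell$, with men at even depths and women at odd depths. Link each root to all the leaves of the other tree. The groups are the levels of the trees, so the quotient is a cycle. In each tree, class $e_i$ joins depths $i$ and $i+1$ for $i<\ell$, and class $e_\ell$ joins the leaves to the other root. We treat the two trees identically.

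*Step 1. The roots.* A root has a link $o$ with $2^\ell$ draws and a link $c$ with two draws. Put $U_c=0$ and $U_o=-t_j+s$, with $s\in[0,1]$. By (11), (9) and dominated convergence, uniformly in $s$,
$$
(p_0,p_c,p_o)\to(\alpha/3,\ 2\alpha/3,\ 1-\alpha),\qquad w_{0c}\to\omega=2\alpha\int f^2F>0.
$$
By the mean value theorem, we can choose $s=s_j$ so that $\partial p_o/\partial U_o=w_{0o}+w_{co}\to0$. By (5), in the order $(o,c)$,
$$
p_0K\to\omega\begin{pmatrix}0&3(1-\alpha)/\alpha\\0&3\end{pmatrix}.
$$
Thus $\det K\to0$. Since $\alpha<1/2$, the quantity $\xi^\top K\xi$ has a negative limit.

*Step 2. The other levels.* Give the roots singles $1$. Give class $e_i$ the mass $\mu_i$, where $\mu_0=z_c$, $\mu_\ell=z_o$, and $\mu_i=2^{\min(i,\ell-i)}$ otherwise. The ratios $\mu_i/\mu_{i-1}$ lie in a compact subset of $(0,\infty)$ that does not depend on $j$.

Fix $j$ and a depth $i\ge1$. Give this level singles $1/r$, so that its odds are $r(\mu_{i-1},\mu_i)$, and let $r\to\infty$. Its two utilities tend to infinity. Their difference tends to the value at which the binary choice between the two links has odds $\mu_{i-1}:\mu_i$. By (9), $w_{12}$ tends to the density $\bar w_i$ of the difference of the two shocks at the corresponding point. Each shock is the maximum of one or two draws. Hence $\bar w_i\ge c_0>0$, with $c_0$ independent of $i$ and $j$.

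We claim that $h=(w_{01}+w_{02})/p_0$ has lower limit zero. By (5),
$$
\frac{dU}{d\log r}=K^{-1}z=p_0S^{-1}(p_1,p_2)^\top .
$$
The entries of $S^{-1}$ are positive and at most $1/(w_{01}+w_{02})+1/w_{12}$. So both coordinates of this derivative are at most $1/h+p_0/w_{12}$. If $h$ stayed away from zero, both utilities would be at most $C\log r$ for large $r$. Then
$$
F(0)^3\,\bar F(C\log r)\le p_0=O(1/r),
$$
which is an exponential upper bound on $\bar F$. This contradiction proves the claim.

Along a sequence with $h\to0$, (5) shows that this level's block $K/r$ tends to $\gamma_i\,\xi\xi^\top$, where $\gamma_i=(\mu_{i-1}+\mu_i)\bar w_i$. Since the masses grow geometrically from both ends,
$$
R=\sum_{i=1}^\ell\gamma_i^{-1}\le3/c_0 .
$$

*Step 3. Conclusion.* Consider the limit of $\mathbf K^m+\mathbf K^w$ along these sequences. Each tree contributes the Laplacian of the path $e_0,\dots,e_\ell$, with conductances $\gamma_i$. The block of the interior links is positive definite. Its Schur complement replaces each path by one conductance $1/R$.

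The resulting $4\times4$ matrix commutes with the exchange of the two trees. Let $K$ again denote the roots' matrix. The symmetric and antisymmetric blocks are $K+R^{-1}\xi\xi^\top$ and $K+R^{-1}\mathbf 1\mathbf 1^\top$. Their determinants are
$$
\det K+R^{-1}\mathbf 1^\top K\mathbf 1>0\qquad\text{and}\qquad\det K+R^{-1}\xi^\top K\xi .
$$
By step 1 and the bound on $R$, the second is negative for large $j$. Fix such a $j$. Then (6) holds for suitable finite values of $r$ at each level, and lemma 4 applies.

#### Part (iii). Near the Gumbel distribution

Let $\rho=f/F$ and $G(t)=\prod_jF(t-U_j)$. Then
$$
p_k=\int\rho(t-U_k)\,G(t)\,dt,\qquad w_{kl}=\int\rho(t-U_k)\,\rho(t-U_l)\,G(t)\,dt.
$$
By hypothesis, $\rho(t-U_k)/\rho(t)$ lies between $e^{U_k}/\sqrt2$ and $\sqrt2\,e^{U_k}$. Hence
$$
p_k/p_0\le\sqrt2\,e^{U_k}\le2\,w_{kl}/w_{0l}.
$$
It follows that $\delta_l\le\frac12\sum_{k\ne0,l}p_k<\frac12$, and theorem 2(i) applies. ∎

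### A.5 Proof of theorem 4

Suppose that a man $x$ and a woman $y$ both violate IIA, and take $x'\ne x$ and $y'\ne y$. By the symmetry of the laws, there are odds for $y$ with $K^y_{xx'}\ne0$, and odds for $x$ with $K^x_{y'y}\ne0$. Choose a positive $(\mu,a,b)$ with these odds.

For any $\lambda\in(0,1)^E$, this is an equilibrium of an ETU market with $\partial_1D_e=\lambda_e$ and $\partial_2D_e=1-\lambda_e$. The derivatives with respect to $\log a_{x'}$ solve
$$
\lambda_e\dot U_e+(1-\lambda_e)\dot V_e=0,\qquad
\dot\mu=\mathbf K^m\dot U+\mu^{x'}=\mathbf K^w\dot V,
$$
where $\mu^{x'}$ equals $\mu$ in row $x'$ and zero elsewhere.

Consider the limiting system in which $\lambda_e=0$ on the links of $y$ other than $x'y$, and $\lambda_e=1$ on all remaining links. In row $x'$ we have $\dot U=0$, which determines that row of $\dot\mu$. In column $y$, only $\dot V_{x'y}$ can be nonzero, so $\dot\mu_{x'y}$ determines that column. In every other row, $\dot U$ can be nonzero only in column $y$, so that row is determined too. The system is therefore nonsingular, and
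$$
\dot\mu_{xy}=\mu_{x'y}\frac{K^y_{xx'}}{K^y_{x'x'}},\qquad
\dot\mu_{xy'}=\dot\mu_{xy}\frac{K^x_{y'y}}{K^x_{yy}}.
$$

Both numbers are nonzero. Nonsingularity and both signs persist for nearby $\lambda\in(0,1)^E$. There the implicit function theorem identifies $\dot\mu$ with the derivative of $M$. So (4) forces $K^y_{xx'}<0$, and then $K^x_{y'y}>0$.

Now exchange the roles of the sexes in the argument for the first inequality, varying $b_y$ and observing $\mu_{xy'}$. This gives $K^x_{y'y}<0$, a contradiction. ∎
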